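# Strong solutions of pseudomonotone vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider vector variational inequalities with finitely many criteria on a compact convex subset of a Hausdorff topological vector space, for instance a weakly compact convex subset of a Banach space. We prove that a strong (Pareto) solution with a strictly positive multiplier exists if the operator is pseudomonotone with respect to a closed convex pointed cone and norm-continuous on polytopes. Neither closedness of the KKM sets nor a pseudomonotone scalarization is assumed. When pseudomonotonicity is formulated with the closed cone, we also obtain an extension of the Arrow–Barankin–Blackwell density theorem. For the Pareto cone and pseudomonotone components with weak\* compact convex values, upper semicontinuity on segments suffices for both results. Existence can fail for quasimonotone operators and for infinitely many criteria.

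**Keywords** Strong vector variational inequalities · Pseudomonotone mappings · Proper solutions · Continuous selections

**Mathematics Subject Classification** 49J40 · 47H05 · 90C29 · 54C65

## 1 Introduction

Hartman and Stampacchia [12] solved monotone variational inequalities in reflexive spaces under continuity on finite-dimensional subspaces only. Yao [20] and Aussel and Hadjisavvas [2] obtained existence theorems for pseudomonotone and quasimonotone operators. Giannessi [10] formulated the vector problem: given an ordering cone $C\subseteq\mathbb R^m$, find $y\in K$ such that

$$T(y)(x-y)\notin -C\setminus\{0\},\qquad \forall x\in K. \tag{1.1}$$

In [11] he related its Minty form to efficient solutions of vector optimization problems. The existence theory has mostly been developed for the weak problem, in which $C\setminus\{0\}$ is replaced by $\operatorname{int}C$; see Chen and Yang [7], Daniilidis and Hadjisavvas [8], and Konnov and Yao [14]. The reason is that the KKM lemma needs closed sets, which (1.1) does not provide. Chen and Hou [6] singled out the solvability of the original, or *strong*, problem as open.

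The earlier answers known to us are of three kinds. The first is to fix a strictly positive weight $\lambda$ and impose hypotheses that make the scalar inequality for $\lambda\cdot T$ solvable; see Lee et al. [15] and Bigi et al. [3]. This settles the monotone case and the continuous finite-dimensional case, but pseudomonotonicity is not preserved by sums. The second, due to Fang and Huang [9], is to assume that $T(x)(y-x)\notin -C\setminus\{0\}$ implies $T(y)(y-x)\in C$. Together with hemicontinuity, this forces $T(x)(y-x)\in C\cup(-C)$ and so excludes trade-offs between criteria.

The third is to assume the missing closedness. Rezaie and Zafarani [17, Definition 4.2] consider four notions of vector pseudomonotonicity and quasimonotonicity. For a single-valued operator, a constant cone and the usual kernel, the first reads

$$T(x)(y-x)\in C\setminus\{0\}\ \Longrightarrow\ T(y)(y-x)\in C\setminus\{0\}. \tag{1.2}$$

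Their Theorem 4.5 yields a strong Minty solution if, among other hypotheses, every set $\{y\in K: T(x)(y-x)\notin C\setminus\{0\}\}$ is closed. This fails even for the identity operator on a square with $C=\mathbb R^2_+$.

We show that closedness is unnecessary. If $K$ is weakly compact and convex, $C\subseteq\mathbb R^m$ is closed, convex and pointed, and $T$ is norm-continuous on polytopes, then (1.2) alone gives a common solution of (1.1) and its Minty form. This follows from Theorem 4.1, which allows a weaker monotonicity condition, moving cones and compact-valued operators, and produces a strictly positive multiplier. The multiplier cannot be prescribed in advance. In the single-valued, constant-cone setting, the first two of the four notions of [17] guarantee strong solutions and the other two do not.

The proof does not use the KKM lemma. If $y$ has no strictly positive multiplier, the set $\{x: T(y)(x-y)\notin C\}$ is usually not convex, but its compact pieces in polytopes can be contracted inside it. This yields continuous selections over polyhedra of bounded dimension. A fixed point argument, with the weight as an additional unknown, shows that dimension $m$ is enough.

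Section 2 fixes the definitions, and Sect. 3 contains the topological tools. Existence and its limits are treated in Sect. 4. Section 5 deals with density and with operators that are upper semicontinuous only on segments.

## 2 Preliminaries

Unless stated otherwise, $X$ is a real Hausdorff topological vector space and $K\subseteq X$ is nonempty, compact and convex. The main case is a Banach space with its weak topology.

A *polytope* is the convex hull of a nonempty finite subset of $K$; it carries the Euclidean topology. A set is *tame* if it is a compact subset of some polytope. For convex $R\subseteq K$ put $V_R=\operatorname{span}(R-R)$. We say that $M$ *contracts in* $M'$ if $M'\neq\emptyset$, $M\subseteq M'$, and the inclusion is homotopic to a constant map. Thus $\emptyset$ contracts in every nonempty set.

Fix an integer $m\ge1$. Let $\mathcal L$ be the space of linear maps $A:V_K\to\mathbb R^m$ such that $y\mapsto A(y-x)$ is continuous on $K$ for each $x\in K$, with norm
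$$\|A\|=\max_{x,y\in K}|A(y-x)|.$$
The map $(A,x,y)\mapsto A(y-x)$ is jointly continuous. In the Banach case, restriction maps $L(X,\mathbb R^m)$, with the operator norm, continuously into $\mathcal L$.

Let $T:K\rightrightarrows\mathcal L$ have nonempty convex values, and write $T(x)v=\{Av:A\in T(x)\}$. For $x\in K$ let $C(x)\subseteq\mathbb R^m$ be a closed convex pointed cone, and put
$$C_0(x)=C(x)\setminus\{0\},\qquad C^\sharp(x)=\{\lambda\in\mathbb R^m:\lambda\cdot c>0\ \ \forall c\in C_0(x)\}.$$
For any such cone $C$, the set $C^\sharp$ is nonempty and convex. We use two standard consequences of strict separation.

- **(S1)** If a nonempty compact convex set is disjoint from $C$, some $\lambda\in C^\sharp$ is negative on it.
- **(S2)** If a linear subspace meets $C$ only in $0$, some $\lambda\in C^\sharp$ vanishes on it.

**Definition 2.1** A point $y\in K$ is

1. a solution of the strong Stampacchia inequality (SVI) if there is $A\in T(y)$ with $A(x-y)\notin -C_0(y)$ for all $x\in K$;
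2. a solution of the strong Minty inequality (MVI) if $T(x)(x-y)\not\subseteq -C_0(x)$ for all $x\in K$;
3. a *proper solution* if there are $A\in T(y)$ and $\lambda\in C^\sharp(y)$ with
$$\lambda\cdot A(x-y)\ge0,\qquad\forall x\in K. \tag{2.1}$$

The set of proper solutions is denoted by $\mathcal P$. Every proper solution solves (SVI).

**Definition 2.2** Let each of $D,E$ be one of the families $C$, $C_0$, $\operatorname{int}C$. The operator $T$ is *$(D,E)$-pseudomonotone* if, for all $x,y\in K$,
$$T(x)(y-x)\cap D(x)\ne\emptyset\ \Longrightarrow\ T(y)(y-x)\cap E(y)\neq\emptyset .$$

*Remark 2.1* Let $T$ be single-valued and $C$ constant. For the usual kernel, notions (1)–(4) of [17, Definition 4.2] correspond to the pairs
$$(C_0,C_0),\quad (C_0,\operatorname{int}C),\quad(\operatorname{int}C,C_0),\quad(\operatorname{int}C,\operatorname{int}C).$$
Our main hypothesis is $(C_0,C)$-pseudomonotonicity. It follows from either of the first two and from $(C,C)$-pseudomonotonicity. For $m=1$ and $C=\mathbb R_+$ it is ordinary quasimonotonicity.

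In general Definition 2.2 differs from [17] in two ways. It uses intersections instead of inclusions (see Remark 4.1), and it compares each value with the cone at the point where $T$ is evaluated.

*Remark 2.2* Suppose that $\eta(\cdot,x)$ is affine, $\eta(x,x)=0$, $\xi:X\to\mathbb R^m$ is linear, and $y\mapsto\xi(\eta(y,x))$ is continuous on $K$. Then $\xi(\eta(y,x))=A(y-x)$ for a unique $A\in\mathcal L$. So our setting includes variational-like inequalities with such kernels, the hypotheses being imposed on the resulting operator.

*Example 2.1* Let $K=[-1,1]^2$ and $C=\mathbb R^3_+$, and let $T$ be the Jacobian of $f(x)=(x_1,x_2,x_1x_2)$. If $T(x)v\in C$, then $v\ge0$ and
$$T(x+v)v-T(x)v=(0,0,2v_1v_2)\in C.$$
Hence $T$ is both $(C,C)$- and $(C_0,C_0)$-pseudomonotone. However, for $\lambda\in C^\sharp$ we have $\lambda\cdot f(t\lambda_2,-t\lambda_1)=-\lambda_1\lambda_2\lambda_3t^2$. So no strictly positive scalarization of $T$ is even quasimonotone.

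**Condition (H).** *For every polytope $Q$, the set $\{(x,A):x\in Q,\ A\in T(x)\}$ is compact in $Q\times\mathcal L$, and the set $\{(x,c):x\in Q,\ c\in C(x)\}$ is closed in $Q\times\mathbb R^m$.*

For single-valued $T$ and constant $C$, this says that $T$ is norm-continuous on polytopes. No continuity of $T$ or $C$ on all of $K$ is required.

**Lemma 2.1** *Under Condition (H), for every polytope $Q$ the set*
$$\{(z,y,x)\in Q\times K\times K:\ T(z)(x-y)\cap C(z)=\emptyset\}$$
*is open in $Q\times K\times K$.*

*Proof* Its complement is a projection of the compact set of all $(z,A,y,x)$ with $z\in Q$, $A\in T(z)$, $y,x\in K$ and $A(x-y)\in C(z)$. □

We also need two classical results.

**Lemma 2.2** (Sion [18]) *Let $Y,Z$ be nonempty compact convex subsets of Hausdorff topological vector spaces. If $\psi:Y\times Z\to\mathbb R$ is affine and continuous in each variable separately, then $\min_Y\max_Z\psi=\max_Z\min_Y\psi$.*

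**Lemma 2.3** (Cellina [5]) *Let $S$ be a set-valued map from a compact metric space into a Euclidean space, with nonempty convex values and compact graph. For every $\varepsilon>0$ there is a continuous single-valued map whose graph lies within distance $\varepsilon$ of the graph of $S$.*

## 3 Selections and a coincidence lemma

**Definition 3.1** Let $Y\subseteq K$ and let $Q$ be a polytope. A set $G\subseteq Y\times Q$ is *$k$-full over $Y$* if, for every compact polyhedron $\Sigma$ of dimension at most $k$ and every continuous $p:\Sigma\to Y$, there is a continuous $s:\Sigma\to Q$ with $(p(\theta),s(\theta))\in G$ for all $\theta\in\Sigma$.

The first lemma uses the extension over skeleta familiar from selection theory; compare Michael [16] and Uspenskij [19]. What matters here is that one polytope serves all maps $p$.

**Lemma 3.1** *For $y\in K$ let $\mathcal M(y)$ be a family of tame sets that contains $\emptyset$ and is closed under finite unions. Assume that*

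*(a) if $M\in\mathcal M(y)$, then $M\in\mathcal M(y')$ for all $y'$ near $y$;*

*(b) every member of $\mathcal M(y)$ contracts in a member of $\mathcal M(y)$.*

*Then for each $k\ge0$ there are a polytope $Q$ and a map $L:K\rightrightarrows Q$ whose graph is compact and $k$-full over $K$. Moreover, for every $y\in K$ we have $L(y)\in\mathcal M(y)$, and $L(y')\subseteq L(y)$ for all $y'$ near $y$.*

*Proof* Put $L_{-1}(y)=\emptyset$. Suppose that $L_{j-1}$ has the last two properties in the statement. For $y\in K$ choose $M_y\in\mathcal M(y)$ in which $L_{j-1}(y)$ contracts. Then choose a closed neighbourhood $E_y$ of $y$ such that
$$L_{j-1}(y')\subseteq L_{j-1}(y)\quad\text{and}\quad M_y\in\mathcal M(y'),\qquad\forall y'\in E_y .$$
Select a finite set $F\subseteq K$ such that the interiors of the sets $E_y$, $y\in F$, cover $K$. Call this the $j$-th cover, and define
$$L_j(y')=\bigcup\{M_y:\ y\in F,\ y'\in E_y\}.$$
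Then $L_{j-1}(y')\subseteq L_j(y')\in\mathcal M(y')$. Since the finitely many sets $E_y$ are closed, $L_j(y'')\subseteq L_j(y')$ for $y''$ near $y'$. The graph $\bigcup_{y\in F}E_y\times M_y$ of $L_j$ is compact. Put $L=L_k$, and let $Q$ be a polytope containing its values.

Given $p:\Sigma\to K$ with $\dim\Sigma\le k$, triangulate $\Sigma$ so finely that, for each $j\le k$, the image of every simplex lies in a member of the $j$-th cover. We define $s$ on the $j$-skeleton by induction, so that $s(\theta)\in L_j(p(\theta))$.

Let $\sigma$ be a $j$-simplex, and take $E_y$ in the $j$-th cover with $p(\sigma)\subseteq E_y$. The map already defined sends $\partial\sigma$ into $L_{j-1}(y)$, which contracts in $M_y$. It therefore extends to a continuous map $\sigma\to M_y$; for $j=0$ this means choosing a point of $M_y$. Since $M_y\subseteq L_j(p(\theta))$ for $\theta\in\sigma$, the induction is complete. □

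The next lemma bounds the required dimension by the number of criteria. The use of the entire fixed point set of a parametrized map goes back to Browder [4].

**Lemma 3.2** *Let $Q$ be a polytope, and let $S:Q\rightrightarrows L(V_Q,\mathbb R^m)$ have nonempty convex values and compact graph. If $G\subseteq Q\times Q$ is compact and $m$-full over $Q$, then $0\in S(y)(x-y)$ for some $(y,x)\in G$.*

*Proof* By Lemma 2.3 and the compactness of $G$ and of the graph of $S$, it suffices to treat a continuous single-valued $S$. The set $G$ is nonempty, so the assertion is trivial if $Q$ is a point. Otherwise regard $Q$ as a full-dimensional polytope in $\mathbb R^n$, and suppose that $S(y)(x-y)\ne0$ on $G$.

Let $I=[-1,1]^m$, let $\pi$ be the nearest point projection onto $Q$, and put
$$g(y,\mu)=\pi\big(y-S(y)^{\mathsf T}\mu\big),\qquad (y,\mu)\in Q\times I .$$
The equality $y=g(y,\mu)$ is equivalent to
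$$\mu\cdot S(y)(x-y)\ge0,\qquad\forall x\in Q. \tag{3.1}$$

Fix $\varepsilon>0$. Choose a triangulation of $Q\times I$ and a map $g':Q\times I\to\operatorname{int}Q$, affine on each simplex, with $|g'-g|<\varepsilon$. Put $u(y,\mu)=y-g'(y,\mu)$. The images of the simplices on which $u$ has rank less than $n$ form a nowhere dense subset of $\mathbb R^n$. Choose $a$ outside this set, so small that $|a|<\varepsilon$ and $g'+a$ takes values in $Q$. Then
$$\Sigma=\{(y,\mu):y=g'(y,\mu)+a\}=u^{-1}(a)$$
is a compact polyhedron of dimension at most $(n+m)-n=m$.

By fullness there is a continuous $s:\Sigma\to Q$ with $(y,s(y,\mu))\in G$. Define on $\Sigma$
$$\nu(y,\mu)=-\frac{S(y)(s(y,\mu)-y)}{|S(y)(s(y,\mu)-y)|},$$
and extend $\nu$ by Tietze's theorem to a continuous map $Q\times I\to I$. By Brouwer's theorem, $(g'+a,\nu)$ has a fixed point, which necessarily lies in $\Sigma$. We obtain $(y,x)\in G$ and $\mu\in I$ with
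$$|y-g(y,\mu)|<2\varepsilon,\qquad \mu=-\frac{S(y)(x-y)}{|S(y)(x-y)|}.$$
Let $\varepsilon\to0$ and pass to a convergent subsequence. The limit satisfies $(y,x)\in G$, $y=g(y,\mu)$ and $\mu\cdot S(y)(x-y)=-|S(y)(x-y)|<0$. This contradicts (3.1). □

The last lemma of this section turns the absence of a strictly positive multiplier into a topological property.

**Lemma 3.3** *Let $y\in K\setminus\mathcal P$, and let $T(y)$ be compact for pointwise convergence on $V_K$. Then every tame subset of*
$$N(y)=\{x\in K:\ T(y)(x-y)\cap C(y)=\emptyset\}$$
*contracts in a tame subset of $N(y)$.*

*Proof* Put $\varphi(\lambda,x)=\max_{A\in T(y)}\lambda\cdot A(x-y)$. This function is convex in each variable. It is continuous on $\mathbb R^m\times Q$ for every polytope $Q$, because the restrictions of the members of $T(y)$ to a finite-dimensional space form a compact set.

By (S1), $x\in N(y)$ if and only if $\varphi(\lambda,x)<0$ for some $\lambda\in C^\sharp(y)$. Since $y\notin\mathcal P$, Lemma 2.2 gives
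$$\min_{x\in K}\varphi(\lambda,x)=\max_{A\in T(y)}\min_{x\in K}\lambda\cdot A(x-y)<0,\qquad\forall\lambda\in C^\sharp(y). \tag{3.2}$$
In particular $N(y)\neq\emptyset$, which settles the case of the empty set.

Let $M\subseteq N(y)$ be tame and nonempty. Finitely many relatively open sets $\{x\in M:\varphi(\lambda_j,x)<0\}$, with $\lambda_j\in C^\sharp(y)$, cover $M$. Put $\Lambda=\operatorname{conv}\{\lambda_j\}\subseteq C^\sharp(y)$. A subordinate partition of unity gives a continuous $\ell:M\to\Lambda$ with $\varphi(\ell(x),x)<0$. In the same way, (3.2) gives a continuous map $q$ from $\Lambda$ into a polytope with $\varphi(\lambda,q(\lambda))<0$.

The two successive homotopies
$$(1-t)x+t\,q(\ell(x)),\qquad q\big((1-t)\ell(x)+t\lambda_1\big),\qquad 0\le t\le1,$$
stay in $N(y)$ and deform $M$ to the point $q(\lambda_1)$. The union of their images is tame. □

## 4 Existence of strong solutions

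The sets $N(y)$ need not be stable under small changes of $y$. We therefore use their Minty counterparts
$$B(y)=\{x\in K:\ T(x)(x-y)\cap C(x)=\emptyset\},\qquad \mathcal B=\{(y,x):x\in B(y)\}.$$
Under Condition (H), Lemma 2.1 shows that $\mathcal B\cap(K\times Q)$ is open in $K\times Q$ for each polytope $Q$. Consequently,

$$\text{a tame subset of }B(y)\text{ lies in }B(y')\text{ for all }y'\text{ near }y. \tag{4.1}$$

Call a pair $(y,x)$ *clean* if $T(z)(x-y)\cap C(z)=\emptyset$ for every $z$ in the segment $[y,x]$.

**Lemma 4.1** *Assume Condition (H). Let $y\in K\setminus\mathcal P$, and let $M$ be a tame set such that $(y,x)$ is clean for all $x\in M$. Then $M$ contracts in a tame subset of $B(y)$.*

*Proof* Write $x_t=y+t(x-y)$, and similarly for sets. Cleanness gives $M\subseteq N(y)$ and $M_t\subseteq B(y)$ for $0<t\le1$. By Lemma 3.3, $M$ contracts in a tame set $Z\subseteq N(y)$. By Lemma 2.1 and the compactness of $Z$, there is $\tau\in(0,1)$ such that
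$$T(x_\tau)(x-y)\cap C(x_\tau)=\emptyset,\qquad\forall x\in Z .$$
Thus $Z_\tau\subseteq B(y)$. Shrinking $M$ to $M_\tau$ and then contracting $M_\tau$ in $Z_\tau$, we see that $M$ contracts in $Z_\tau\cup\bigcup_{\tau\le t\le1}M_t$. □

Under $(C_0,C)$-pseudomonotonicity a pair in $\mathcal B$ need not be clean, because the hypothesis says nothing about the value $0$. We remove this difficulty by an induction on rank. A *homothety* will mean a map $h(z)=(1-\varepsilon)z+\varepsilon w$ with $w\in K$ and $0\le\varepsilon<1$. A composition of homotheties is a homothety.

**Lemma 4.2** *Assume that Condition (H) holds, $T$ is $(C_0,C)$-pseudomonotone, and $\mathcal P=\emptyset$. Let $Q$ be a polytope and let $G\subseteq\mathcal B\cap(Q\times Q)$ be compact. Fix either one of the two rules*
$$\hat h(y,x)=(y,h(x))\qquad\text{or}\qquad\hat h(y,x)=(h(y),h(x)).$$
*Then there is a homothety $h$ such that all pairs in $\hat h(G)$ are clean. Moreover, the inclusion of $G$ is homotopic to $\hat h|_G$ within $\mathcal B\cap(Q'\times Q')$ for some polytope $Q'$. Under the first rule, this homotopy fixes the first coordinate.*

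*Proof* Call $(y,x,z,A)$ a *defect* of a set $G'\subseteq\mathcal B$ if
$$(y,x)\in G',\qquad z\in[y,x],\qquad A\in T(z),\qquad A(x-y)=0 .$$
The proof has three steps.

(a) *If $G'\subseteq\mathcal B$ has no defects, then its pairs are clean.* Suppose that $(y,x)\in G'$, $z\in[y,x]$, $A\in T(z)$ and $A(x-y)\in C(z)$. Then $z\ne x$, since $x\in B(y)$, so $x-z$ is a positive multiple of $x-y$. As there are no defects, $A(x-z)\in C_0(z)$. Pseudomonotonicity gives $T(x)(x-z)\cap C(x)\neq\emptyset$, contrary to $x\in B(y)$.

(b) *If $(y,x,z,A)$ is a defect and $x$ lies in the relative interior of a polytope $R$, then*
$$\operatorname{rank}A>\operatorname{rank}A|_{V_R}.$$
Again $z\neq x$, so $T(x)(x-z)\cap C(x)=\emptyset$; also $A(x-z)=0$. Suppose that $Av\in C_0(z)$ for some $v\in V_R$. For small $t>0$ the point $x'=x+tv$ lies in $R$, and $A(x'-z)=tAv\in C_0(z)$. Hence $T(x')(x'-z)\cap C(x')\ne\emptyset$, which contradicts Lemma 2.1 as $t\to0$.

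Thus $A(V_R)\cap C(z)=\{0\}$, and by (S2) some $\lambda\in C^\sharp(z)$ vanishes on $A(V_R)$. If $A(V_K)=A(V_R)$, then $z\in\mathcal P$, which is excluded. This proves (b).

(c) *For $r=0,\dots,m+1$ there is a homothety $h_r$, with a homotopy as in the statement, such that $\operatorname{rank}A\ge r$ for every defect of $G_r=\hat h_r(G)$.* For $r=0$ take the identity. Suppose that $h_r$ has been found.

By Condition (H), the defects of $G_r$ form a compact set. For each defect there is a polytope $R$ with $\operatorname{rank}A|_{V_R}\ge r$, and this inequality is an open condition on $A$. By compactness there is a single polytope $R$, with $G_r\subseteq R\times R$, such that the open set
$$U=\{A\in\mathcal L:\operatorname{rank}A|_{V_R}\ge r\}$$
contains the operators of all defects of $G_r$.

Choose $w$ in the relative interior of $R$ and put $k_\varepsilon(z)=(1-\varepsilon)z+\varepsilon w$. Since $\mathcal B\cap(R\times R)$ is relatively open, $\hat k_\varepsilon(G_r)\subseteq\mathcal B$ for all sufficiently small $\varepsilon\ge0$. For sufficiently small $\varepsilon$, the operators of all defects of $\hat k_\varepsilon(G_r)$ also lie in $U$. Otherwise, letting $\varepsilon\to0$ and using the compactness of the graph of $T$ over $R$, we would obtain a defect of $G_r$ whose operator lies outside $U$.

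Fix such a small $\varepsilon>0$. The second coordinates of the pairs in $\hat k_\varepsilon(G_r)$ lie in the relative interior of $R$. By (b), every defect of this set has $\operatorname{rank}A\ge r+1$. So we may take $h_{r+1}=k_\varepsilon\circ h_r$ and extend the homotopy by $\hat k_t\circ\hat h_r$, $0\le t\le\varepsilon$.

No member of $\mathcal L$ has rank $m+1$. Hence $G_{m+1}$ has no defects, and (a) completes the proof. □

We can now prove the main result.

**Theorem 4.1** *Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space, let $T:K\rightrightarrows\mathcal L$ have nonempty convex values, and let $C(x)\subseteq\mathbb R^m$, $x\in K$, be closed convex pointed cones. If Condition (H) holds and $T$ is $(C_0,C)$-pseudomonotone, then a proper solution exists. In particular, (SVI) has a solution.*

*Proof* Suppose that $\mathcal P=\emptyset$. Let $\mathcal M(y)$ be the family of tame subsets of $B(y)$. Hypothesis (a) of Lemma 3.1 is (4.1).

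To verify (b), let $M\in\mathcal M(y)$ and apply Lemma 4.2, with the first rule, to $\{y\}\times M$. It deforms $M$, inside a tame subset of $B(y)$, to a tame set $h(M)$ whose points form clean pairs with $y$. By Lemma 4.1, $h(M)$ contracts in a tame subset of $B(y)$. Hence so does $M$.

Apply Lemma 3.1 with $k=m$ to obtain $Q$ and $L$. The set
$$G=\{(y,x):y\in Q,\ x\in L(y)\}$$
is compact, $m$-full over $Q$, and contained in $\mathcal B$. By Lemma 4.2 with the second rule, there is a homothety $h$ such that $(h(y),h(x))$ is clean for every $(y,x)\in G$. Since $h(x)-h(y)$ is a positive multiple of $x-y$, it follows that
$$0\notin T(h(y))(x-y),\qquad\forall (y,x)\in G .$$
But $h(Q)$ is a polytope, so $S(y)=\{A|_{V_Q}:A\in T(h(y))\}$ has nonempty convex values and compact graph over $Q$. This contradicts Lemma 3.2. □

**Corollary 4.1** *Let $K$ be a nonempty weakly compact convex subset of a Banach space $X$, and let $C\subseteq\mathbb R^m$ be a closed convex pointed cone. If $T:K\to L(X,\mathbb R^m)$ is norm-continuous on polytopes and satisfies (1.2), then (SVI) and (MVI) have a common solution.*

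*Proof* Theorem 4.1 gives a solution $y$ of (SVI). If $T(x)(x-y)\in-C_0$ for some $x$, then (1.2) gives $T(y)(x-y)\in-C_0$, which is impossible. □

**Corollary 4.2** *Let $K$ be a closed convex, possibly unbounded, subset of a reflexive Banach space $X$, and let $T:K\rightrightarrows L(X,\mathbb R^m)$. Suppose that for some $\rho>0$ the hypotheses of Theorem 4.1 hold on $K_\rho=\{x\in K:\|x\|\le\rho\}$ with the weak topology. Suppose also that for each $y\in K$ with $\|y\|=\rho$ there is $x\in K$ with $\|x\|<\rho$ and $T(y)(x-y)\subseteq-C(y)$. Then there is a proper solution on $K$.*

*Proof* Let $y,A,\lambda$ satisfy (2.1) on $K_\rho$. The functional $\lambda\cdot A$ attains its minimum over $K_\rho$ at a point of norm less than $\rho$, namely at $y$ or at the point $x$ given by the hypothesis. This is a local, hence global, minimum over the convex set $K$. So (2.1) holds on $K$. □

The following examples show the limits of Theorem 4.1. The first shows that quasimonotonicity is not enough, and that the weight cannot be chosen beforehand.

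*Example 4.1* Let $X=\mathbb R^2\times\ell^2$ and $C=\mathbb R^2_+$, and let $(e_k)$ be the standard basis of $\ell^2$. Choose $\pi/2=\theta_0>\theta_1>\cdots$ tending to $\pi/4$. Define $b=0$ on $[0,\pi/4]$. On $(\pi/4,\pi/2]$ let $b$ be a norm-continuous path in the unit sphere with $b(\theta_0)=-e_1$ and, for $k\ge1$,
$$b(\theta_k)=e_k,\qquad b([\theta_{k+1},\theta_k])\subseteq\operatorname{span}\{e_k,e_{k+1}\}.$$
The curve $\gamma(\theta)=(-\cos\theta,-\sin\theta,b(\theta))$ is weakly continuous. Let $K$ be its closed convex hull, which is weakly compact. For $y=(u_1,u_2,w)\in K$, $v=(v_1,v_2,v')\in X$ and $\delta\ge0$, put
$$T_\delta(y)v=\big((\delta+\|w\|)v_1,\ (\delta+1-\|w\|)v_2\big).$$
These operators are Lipschitz.

By Milman's theorem, the extreme points of $K$ lie on the curve. Hence $\gamma(\theta)$ is the unique minimizer of $u_1\cos\theta+u_2\sin\theta$ over $K$. A point $y$ off the curve therefore has $|u|<1$. Since $u_1+u_2\le-1$, it has $u_1,u_2<0$, so both coordinates of $u/|u|$ are smaller than those of $u$.

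(i) The operator $T_0$ has quasimonotone components and is $(\operatorname{int}C,C_0)$-pseudomonotone. For $y\in K$ choose $x\in K$ as follows.

- If $y$ is off the curve, let $x$ be the point of the curve above $u/|u|$.
- If $y=\gamma(\theta)$ with $\theta\le\pi/4$, let $x=\frac12(\gamma(\theta_0)+\gamma(\theta_1))$.
- If $y=\gamma(\theta)$ with $\theta>\pi/4$, let $x=\gamma(\theta')$ with $\pi/4<\theta'<\theta$.

In each case both $T_0(y)(x-y)$ and $T_0(x)(x-y)$ lie in $-C_0$. So neither (SVI) nor (MVI) has a solution.

(ii) For $\delta>0$ the components of $T_\delta$ are pseudomonotone, and Theorem 4.1 applies. A solution of (2.1) with weight $\lambda\in C^\sharp$ must be a point $\gamma(\theta)$ with
$$\tan\theta=\frac{\lambda_2(\delta+1-\|b(\theta)\|)}{\lambda_1(\delta+\|b(\theta)\|)} .$$
Considering $\theta\le\pi/4$ and $\theta>\pi/4$ separately, we find that there is none if
$$\frac{\delta}{1+\delta}<\frac{\lambda_2}{\lambda_1}\le\frac{1+\delta}{\delta}.$$
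Thus all weights in any given compact subset of $C^\sharp$ fail when $\delta$ is small.

*Example 4.2* Let $K$ be the unit ball of $\ell^2$, and let $k(y)=(\sqrt{1-\|y\|^2},y_1,y_2,\dots)$ be the fixed point free map of Kakutani type [13]. Put $C=\mathbb R^2_+$ and $T(y)v=(0,\langle y-k(y),v\rangle)$. This operator is norm-continuous and vacuously $(\operatorname{int}C,\operatorname{int}C)$-pseudomonotone. Since $T(y)(k(y)-y)\in-C_0$ for all $y$, (SVI) has no solution.

*Example 4.3* The space $\mathbb R^m$ cannot be replaced by $\ell^2$ with the cone $C=\ell^2_+$. Let $K=\{y\in\ell^2_+:\|y\|\le1\}$ and
$$r_k(y)=\sum_{j\ge k}(y_j^2+2^{-j}),\qquad g_k(y)=\tfrac12\Big(\sqrt{r_k(y)}-\sqrt{r_{k+1}(y)}\Big)^{1/2}.$$
Then $\|g(y)\|^2=\sqrt{r_1(y)}/4\le1$. The coordinates and the norm of $g(y)$ are norm-continuous in $y$, so $g:K\to K$ is norm-continuous. Moreover,
$$g_k(y)^2=\frac{y_k^2+2^{-k}}{4\big(\sqrt{r_k(y)}+\sqrt{r_{k+1}(y)}\big)},$$
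so $y_k/g_k(y)\to0$. Hence the unit vector $n(y)=(y-g(y))/\|y-g(y)\|$ is well defined, and $y+t\,n(y)\notin K$ for all $t>0$.

Let $\Pi_y$ be the orthogonal projection onto $n(y)^\perp$, and put
$$T(y)v=\big(\langle n(y),v\rangle,\ (\Pi_yv)_1,\ -(\Pi_yv)_1,\ (\Pi_yv)_2,\ -(\Pi_yv)_2,\dots\big).$$
This operator is norm-continuous, and $T(y)v\in C$ only if $v\in\mathbb R_+n(y)$. So, for $x,y\in K$, $T(x)(y-x)\in C$ forces $y=x$. Thus $T$ is $(C,C)$- and $(C_0,C_0)$-pseudomonotone. Yet $T(y)(g(y)-y)\in-C_0$ for every $y$, and (SVI) has no solution.

*Remark 4.1* The intersections in Definition 2.2 cannot be replaced by inclusions. In Example 4.3 take instead $C=\mathbb R^2_+$ and
$$T(y)=\{v\mapsto(\langle\xi,\Pi_yv\rangle,\langle n(y),v\rangle):\ |\xi_k|\le1/k\ \ \forall k\}.$$
Condition (H) holds, and $T(x)(y-x)\subseteq C$ only if $y=x$. However, $T(y)(g(y)-y)\subseteq-C_0$ for every $y$.

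## 5 Density of proper solutions

Arrow, Barankin and Blackwell [1] proved that the efficient points of a compact convex set in $\mathbb R^m$ are limits of points supported by strictly positive functionals. The following theorem extends this to pseudomonotone operators.

**Theorem 5.1** *Assume that Condition (H) holds and $T$ is $(C,C)$-pseudomonotone. Then for every $\bar x\in K$ there is $y\in\operatorname{cl}\mathcal P$ such that*
$$T(\bar x)(\bar x-y)\cap C(\bar x)\ne\emptyset .$$

*Proof* Every pair $(y,x)\in\mathcal B$ is now clean. Indeed, if $T(z)(x-y)$ met $C(z)$ for some $z\in[y,x)$, then $T(x)(x-y)$ would meet $C(x)$.

Suppose that the assertion fails, so that $\bar x\in B(y)$ for all $y\in\operatorname{cl}\mathcal P$. For such $y$ put $\mathcal M(y)=\{\emptyset,\{\bar x\}\}$. For all other $y$ let $\mathcal M(y)$ be the family of tame subsets of $B(y)$.

Hypothesis (a) of Lemma 3.1 follows from (4.1) and the openness of $K\setminus\operatorname{cl}\mathcal P$. Hypothesis (b) is trivial on $\operatorname{cl}\mathcal P$ and follows from Lemma 4.1 elsewhere. Lemma 3.1 with $k=m$ gives $Q$ and $L$ with $L(y)\subseteq B(y)$. By cleanness, $0\notin T(y)(x-y)$ whenever $y\in Q$ and $x\in L(y)$. This contradicts Lemma 3.2. □

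*Remark 5.1* Take $X=\mathbb R^m$, a constant cone, and $T(x)$ equal to the identity. If $\bar x$ is an efficient point of $K$, then $\bar x-y\in C$ forces $y=\bar x$. So Theorem 5.1 contains the theorem of [1].

**Corollary 5.1** *Let $T$ be single-valued, let $C$ be constant, and assume Condition (H). Suppose that for $x\neq y$,*
$$T(x)(y-x)\in C\ \Longrightarrow\ T(y)(y-x)\in\operatorname{int}C .$$
*Then $\mathcal P$ is dense, in the topology of $K$, in the solution set of (SVI).*

*Proof* Let $\bar x$ solve (SVI), and take $y$ from Theorem 5.1. Then $T(\bar x)(y-\bar x)$ lies in $-C$ but not in $-C_0$, so it is $0$.

Suppose that $y\ne\bar x$, and let $z$ be their midpoint. The hypothesis gives $T(z)(y-z)=T(z)(z-\bar x)\in\operatorname{int}C$. For all $y'$ near $y$ we therefore have $T(z)(y'-z)\in\operatorname{int}C$, and hence $T(y')(z-y')\in-\operatorname{int}C$. No such $y'$ is a proper solution, contrary to $y\in\operatorname{cl}\mathcal P$. □

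For the Pareto cone and pseudomonotone components, Condition (H) can be replaced by the continuity hypothesis of the scalar theory.

**Theorem 5.2** *Let $T_1,\dots,T_m:K\rightrightarrows X^*$ have nonempty convex weak\* compact values and be upper semicontinuous on line segments into the weak\* topology. Assume that each $T_i$ is pseudomonotone, that is, for all $x,y\in K$, $\zeta\in T_i(y)$ and $\xi\in T_i(x)$,*
$$\langle\zeta,x-y\rangle\ge0\ \Longrightarrow\ \langle\xi,x-y\rangle\ge0 .$$
*Put $T=T_1\times\dots\times T_m$ and $C=\mathbb R^m_+$. Then for every $\bar x\in K$ there is $y\in\operatorname{cl}\mathcal P$ with $\langle\xi,\bar x-y\rangle\ge0$ for all $i$ and all $\xi\in T_i(\bar x)$.*

*In particular, there are $y\in K$, $\zeta_i\in T_i(y)$ and $\lambda_1,\dots,\lambda_m>0$ such that*
$$\sum_{i=1}^m\lambda_i\langle\zeta_i,x-y\rangle\ge0,\qquad\forall x\in K .$$

*Proof* Define
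$$B_i(y)=\{x\in K:\langle\xi,x-y\rangle<0\text{ for some }\xi\in T_i(x)\},$$
$$N_i(y)=\{x\in K:\langle\zeta,x-y\rangle<0\text{ for all }\zeta\in T_i(y)\}.$$
Then $N(y)=\bigcup_iN_i(y)$, and each $N_i(y)$ meets every polytope in a relatively open set. Pseudomonotonicity gives $B_i(y)\subseteq N_i(y)$. If $x\in N_i(y)$, upper semicontinuity gives $x_t=y+t(x-y)\in B_i(y)$ for all small $t>0$. For fixed $x$, the condition $x\in B_i(y)$ is open in $y$.

Suppose that the first assertion fails, so that $\bar x\in\bigcup_iB_i(y)$ for all $y\in\operatorname{cl}\mathcal P$. Let $\mathcal M'(y)$ consist of the compact subsets of the sets $\bigcup_i\operatorname{conv}Z_i$, where each $Z_i\subseteq B_i(y)$ is finite, possibly empty. Put $\mathcal M(y)=\{\emptyset,\{\bar x\}\}$ on $\operatorname{cl}\mathcal P$ and $\mathcal M(y)=\mathcal M'(y)$ elsewhere. Then $\mathcal M(y)\subseteq\mathcal M'(y)$ for all $y$, and hypothesis (a) of Lemma 3.1 holds.

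Hypothesis (b) needs to be checked only for $y\notin\operatorname{cl}\mathcal P$. Let $M\subseteq\bigcup_i\operatorname{conv}Z_i$ be as above. Since each $N_i(y)$ is convex, $M\subseteq N(y)$. By Lemma 3.3, $M$ contracts in a tame set $Z\subseteq N(y)$. Cover $Z$, inside a polytope containing it, by finitely many polytopal neighbourhoods, each lying in some $N_i(y)$. This gives finite sets $Z_i'$ with
$$Z_i\subseteq Z_i'\subseteq N_i(y),\qquad Z\subseteq\bigcup_i\operatorname{conv}Z_i' .$$
Choose $t\in(0,1)$ with $(Z_i')_t\subseteq B_i(y)$ for all $i$. The set $\bigcup_i\operatorname{conv}\big(Z_i\cup(Z_i')_t\big)$ belongs to $\mathcal M(y)$. It contains $Z_t$ and every segment $[x,x_t]$ with $x\in M$, so $M$ contracts in it.

Take $Q$ and $L$ from Lemma 3.1 with $k=m$. For $y\in Q$ choose finite sets $Z_i(y)\subseteq B_i(y)$ with $L(y)\subseteq\bigcup_i\operatorname{conv}Z_i(y)$. Choose also a closed neighbourhood $W_y$ of $y$ in $Q$ such that $L(y')\subseteq L(y)$ and $Z_i(y)\subseteq B_i(y')$ for all $y'\in W_y$ and all $i$. Finitely many sets $W_{y_l}$ cover $Q$. Put
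$$Y_i(y)=\bigcup\{Z_i(y_l):y\in W_{y_l}\}.$$
Then $Y_i(y)$ is a finite subset of $N_i(y)$, we have $L(y)\subseteq\bigcup_i\operatorname{conv}Y_i(y)$, and $Y_i(y')\subseteq Y_i(y)$ for $y'$ near $y$.

Consequently, any fixed $\zeta\in T_i(y)$ satisfies $\langle\zeta,x-y'\rangle<0$ for all $y'\in Q$ near $y$ and all $x\in Y_i(y')$. A finite partition of unity yields continuous maps $S_i:Q\to X^*$, with finite-dimensional range, such that
$$\langle S_i(y),x-y\rangle<0,\qquad\forall y\in Q,\ \forall x\in\operatorname{conv}Y_i(y).$$
For $S=(S_1,\dots,S_m)$ we obtain $S(y)(x-y)\ne0$ whenever $y\in Q$ and $x\in L(y)$, contrary to Lemma 3.2. This proves the first assertion. It implies $\mathcal P\ne\emptyset$, which is the second. □

## 6 Conclusion

For finitely many criteria on a compact convex set, $(C_0,C)$-pseudomonotonicity and Condition (H) guarantee a strong solution with a strictly positive multiplier. In particular, for single-valued operators that are norm-continuous on polytopes, with a constant cone and the usual kernel, the pseudomonotonicity of Rezaie and Zafarani [17] yields strong Stampacchia and Minty solutions without a closedness hypothesis. Their two quasimonotonicity notions do not guarantee a strong Stampacchia solution, and the restriction to finitely many criteria cannot be dropped.

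Kernels that are not affine in the first argument are not covered here. We also leave open whether Condition (H) in Theorem 4.1 can be weakened to continuity on segments when the components are not individually pseudomonotone.

## References

1. Arrow, K.J., Barankin, E.W., Blackwell, D.: Admissible points of convex sets. In: Contributions to the Theory of Games II, pp. 87–91. Princeton University Press, Princeton (1953)
2. Aussel, D., Hadjisavvas, N.: On quasimonotone variational inequalities. J. Optim. Theory Appl. **121**, 445–450 (2004)
3. Bigi, G., Capătă, A., Kassay, G.: Existence results for strong vector equilibrium problems and their applications. Optimization **61**, 567–583 (2012)
4. Browder, F.E.: On continuity of fixed points under deformations of continuous mappings. Summa Brasil. Math. **4**, 183–191 (1960)
5. Cellina, A.: Approximation of set valued functions and fixed point theorems. Ann. Mat. Pura Appl. **82**, 17–24 (1969)
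6. Chen, G.Y., Hou, S.H.: Existence of solutions for vector variational inequalities. In: Giannessi, F. (ed.) Vector Variational Inequalities and Vector Equilibria, pp. 73–86. Kluwer, Dordrecht (2000)
7. Chen, G.Y., Yang, X.Q.: The vector complementary problem and its equivalences with the weak minimal element in ordered spaces. J. Math. Anal. Appl. **153**, 136–158 (1990)
8. Daniilidis, A., Hadjisavvas, N.: Existence theorems for vector variational inequalities. Bull. Austral. Math. Soc. **54**, 473–481 (1996)
9. Fang, Y.P., Huang, N.J.: Strong vector variational inequalities in Banach spaces. Appl. Math. Lett. **19**, 362–368 (2006)
10. Giannessi, F.: Theorems of alternative, quadratic programs and complementarity problems. In: Cottle, R.W., Giannessi, F., Lions, J.L. (eds.) Variational Inequalities and Complementarity Problems, pp. 151–186. Wiley, Chichester (1980)
11. Giannessi, F.: On Minty variational principle. In: New Trends in Mathematical Programming, pp. 93–99. Kluwer, Dordrecht (1998)
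12. Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. Acta Math. **115**, 271–310 (1966)
13. Kakutani, S.: Topological properties of the unit sphere of a Hilbert space. Proc. Imp. Acad. Tokyo **19**, 269–271 (1943)
14. Konnov, I.V., Yao, J.C.: On the generalized vector variational inequality problem. J. Math. Anal. Appl. **206**, 42–58 (1997)
15. Lee, G.M., Kim, D.S., Lee, B.S., Yen, N.D.: Vector variational inequality as a tool for studying vector optimization problems. Nonlinear Anal. **34**, 745–765 (1998)
16. Michael, E.: Continuous selections II. Ann. of Math. **64**, 562–580 (1956)
17. Rezaie, M., Zafarani, J.: Vector optimization and variational-like inequalities. J. Global Optim. **43**, 47–66 (2009)
18. Sion, M.: On general minimax theorems. Pacific J. Math. **8**, 171–176 (1958)
19. Uspenskij, V.V.: A selection theorem for C-spaces. Topology Appl. **85**, 351–374 (1998)
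20. Yao, J.C.: Multi-valued variational inequalities with K-pseudomonotone operators. J. Optim. Theory Appl. **83**, 391–403 (1994)
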